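\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\pr}{{\rm pr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\Po}{{\rm Po}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Minimax abundance estimation from capture-recapture data\\
when covariates are recorded unevenly}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In capture-recapture experiments, the chance that an individual's covariates
are recorded often depends on how many times it is caught. Assuming that it
depends on nothing else, we determine the order of the minimax relative mean
square error for abundance, for all recording probabilities and for arbitrarily
sparse captures. The capture model is logistic, with a fixed number $K$ of
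occasions, bounded slopes and bounded nondegenerate covariates. Suppose, for
example, that capture probabilities stay away from zero and one. Let the best
recorded capture frequency $r$ supply about $M$ complete cases, and the second
best about $S$. With two or more covariates the risk has order $\min(1,S^{-1})$.
With one covariate it has order $\min(1,M^{-1}+S^{-q})$, where $q=2K-3$ if
$r\in\{1,K\}$, $q=2r-1$ if $K/2<r<K$, and the term in $S$ is absent if
$2\le r\le K/2$. A covariate recorded at the single frequency $r$ identifies
the abundance if and only if $2\le r\le K/2$. When the risk tends to zero and $M$
is at least of the order of the square root of the abundance, the maximum
empirical likelihood estimator, with bounds on its coefficients, attains the
optimal rate in probability.
\end{abstract}

\section{Introduction}

Many populations of interest in ecology and public health cannot be counted
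directly. Their size, or abundance, is then inferred by sampling them several
times and noting which individuals reappear. We consider a closed population,
whose membership does not change during the study, sampled on $K$ separate
occasions.

Individuals usually differ in how easily they are caught. If these differences
are left unrestricted, the abundance is not identifiable \citep{link}.
\citet{huggins} and \citet{alho} explained them by a logistic regression on
individual covariates, and \citet{liu17} developed empirical likelihood
inference for that model.

The covariates of a captured individual are often missing, however.
\citet{xi} treated this problem with estimating equations, and \citet{lee}
with inverse probability weighting and multiple imputation. \citet{source}
let the probability of recording the covariates depend on the number of captures,
and maximized a full empirical likelihood. They obtained a normal limit for the
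estimator and a chi-square limit for the likelihood ratio. \citet{twostep}
accommodated continuous, fully observed covariates through a parametric
missingness model. More recently, \citet{dulce} derived an efficiency bound and
doubly robust estimators in a nonparametric model in which every capture
history has a positive recording probability.

These results do not say how many complete cases are needed, or from which
individuals. The limit theorems for the logistic model hold the recording
probabilities fixed, and inverse weighting uses complete cases at every capture
frequency. By contrast, for bounded covariates the integrability condition of
\citet{source} holds as soon as a single frequency is recorded. It is therefore
natural to ask how uneven the recording can be before their rate is lost, and
whether another method could then do better.

In this paper, we answer these questions for bounded slopes and bounded
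nondegenerate covariates. We give lower and upper bounds on the minimax risk
that agree up to constants, for all recording probabilities and for arbitrarily
small capture probabilities. Only the two best recorded frequencies enter the
rate. With two or more covariates, the second of them determines it. With
one covariate, much faster rates are possible, with an exponent that depends on
$K$ and on which frequency is best recorded. In particular, when $K\ge4$ a
covariate recorded only on individuals caught twice identifies the abundance.
A covariate recorded only on those caught once, or only on those always caught,
fails to do so for every $K$. We also show that the estimator of
\citet{source}, with bounds on its coefficients, attains the minimax rate in
probability under a growth condition on the number of complete cases. To our
knowledge, neither the identification criterion nor the rates have appeared
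before.

Several of our tools are borrowed. The relation between logistic regression and
exponential tilting, and the resulting factorization of the likelihood, come from
case-control theory \citep{prentice,qin}. The lower bound uses Le Cam's two-point
method \citep{tsybakov} with matched moments, a device used for unseen
individuals by \citet{link} and \citet{wu}. Uncertainty about the sign of a
parameter is known to produce nonstandard behaviour in models with singular
information \citep{rotnitzky}. One proof uses ridge weights from survey sampling
\citep{bardsley}.

Section 2 describes the model and states the results on identification, minimax
risk and the full likelihood estimator. Section 3 gives examples, and Section 4
is a brief discussion. The remaining proofs are in the Appendix.

\section{Minimax Estimation}

\subsection{Model and Data}

The population consists of $\nu$ independent individuals, and $K\ge2$. Each
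individual has a covariate $Y\in\mathbb{R}^d$ with unknown distribution $F$.
Given $Y=y$, its number of captures $D$ follows the Huggins-Alho model
\[
\pr(D=k\mid Y=y)=\binom Kk\frac{e^{k(a+b^\top y)}}{(1+e^{a+b^\top y})^K},
\qquad k=0,\dots,K.
\]
Let $R=1$ if $Y$ is recorded and $R=0$ otherwise. As in Section 2.1 of
\citet{source}, we assume that
\[
\pr(R=1\mid Y,D=k)=h_k,\qquad k=1,\dots,K.
\]
The vector $h=(h_1,\dots,h_K)\in[0,1]^K$ is arbitrary. The data are the records
$(D,R,RY)$ of the $n$ individuals with $D>0$, which are independent and
identically distributed given $n$. We call the individuals with $D=k$
\emph{class $k$}. It has $n_k$ members, of which $m_k$ are complete cases.
We write $m=\sum_k m_k$ and list the complete cases first.

Put $\gamma_k=\pr(D=k)$, $\mu_k=\nu\gamma_k$ and $w_k=\mu_k/\binom Kk$, and let
$G_k$ be the law of $Y$ given $D=k$. For a reference class $r$, let
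$\Lambda(x)=\log\int e^{x^\top y}\dd G_r(y)$. The model gives, for
$0\le k\le K$,
\begin{equation}\label{tilt}
\frac{w_k}{w_r}=e^{(k-r)a+\Lambda((k-r)b)},\qquad
\frac{{\rm d}G_k}{{\rm d}G_r}(y)=e^{(k-r)b^\top y-\Lambda((k-r)b)}.
\end{equation}
Conversely, any $(a,b)$ and any compactly supported $G_r$ arise from
\begin{equation}\label{back}
{\rm d}F(y)\propto e^{-rb^\top y}(1+e^{a+b^\top y})^K\dd G_r(y).
\end{equation}

\subsection{Identification}

We begin with the extreme case in which only one class is recorded. As usual,
we call the abundance identifiable if the law of an observed record determines
$\gamma_0$ throughout the model.

\begin{theorem}\label{ident}
Suppose that $h_r>0$ and $h_k=0$ for $k\ne r$. Let $(a,b)$ be unrestricted,
and let $F$ range over the compactly supported laws with nonsingular covariance.
The abundance is identifiable if and only if $d=1$ and $2\le r\le K/2$.
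\end{theorem}

The positive part has an explicit proof. Let $d=1$, and let $Y,Y'$ be independent
with law $G_r$. By \eqref{tilt},
\begin{equation}\label{cosh}
\frac{w_{r-1}w_{r+1}}{w_r^2}=\E\cosh\{b(Y-Y')\},\qquad
w_0=\frac{w_r^2}{w_{2r}}\,\E\cosh\{rb(Y-Y')\}.
\end{equation}
If $2\le r\le K/2$, the first ratio is observable, and the expectation that it
equals is strictly increasing in $|b|$. This determines $|b|$. The second
equation then gives $w_0/w_r$, whatever the sign of $b$. For $r=1$, dropping the
expectation from the second equation gives the lower bound of \citet{chao} in
its binomial form.

\begin{remark}
All the populations in Theorem \ref{ident} satisfy the integrability condition
in Theorem 1 of \citet{source}. That condition therefore does not ensure
identification. For $d=1$ and $K\ge3$ the failure is a global one: by Lemma
\ref{stable} in the Appendix, two populations with the same observable law and
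different $\gamma_0$ have slopes of opposite signs. The difficulty does not arise
when two of the $h_k$ are fixed and positive, as in the simulations of that paper.
\end{remark}

\subsection{Minimax risk}

Fix $B>0$ and $0<\sigma^2<1/(d+2)$, and let $|\cdot|$ denote the Euclidean norm.
For $N\ge2$ and $0<\rho\le1$, let $\Theta(N,\rho)$ be the set of all
$\theta=(\nu,a,b,F)$ with integer $\nu$ such that
\[
N\le\nu\le4N,\quad |a-\log\rho|\le B,\quad |b|\le B,\quad
F(|Y|\le1)=1,\quad {\rm cov}_F(Y)\succeq\sigma^2I.
\]
The bound on $\sigma^2$ ensures that the uniform law on the ball is admitted.
Capture probabilities have order $\rho$, so small $\rho$ describes a sparse
experiment. The minimax risk is
\[
\mathcal R(N,\rho,h)=\inf_{\breve\nu}\sup_{\theta\in\Theta(N,\rho)}
\E(\breve\nu/\nu-1)^2,
\]
where the estimator $\breve\nu$ may use $N$, $\rho$ and $h$.

The expected size of class $k$ has order $N_k=N\rho^k$, and its expected number
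of complete cases has order $M_k=N_kh_k$. From now on, $r$ is an index that
maximizes $M_k$, and
\[
M=M_r,\qquad S=\max_{k\ne r}M_k.
\]
For $\max(r,2)\le J\le K$, define
\[
q(J,r)=\begin{cases}
1,& d\ge2,\\
2J-3,& d=1,\ r\in\{1,J\},\\
2r-1,& d=1,\ J/2<r<J,\\
\infty,& d=1,\ 2\le r\le J/2.
\end{cases}
\]
A term with an infinite exponent is always read as zero, even when $S=0$.
Otherwise negative powers of zero are infinite. Finally, put
\begin{equation}\label{rate}
\varepsilon^2=\min\left[1,\ \frac1M+
\min_{\max(r,2)\le J\le K}\left\{\frac1{N_J}+S^{-q(J,r)}\right\}\right].
\end{equation}

\begin{theorem}\label{minimax}
There are positive constants $c$ and $C$, depending only on $(K,d,B,\sigma)$,
such that
\[
c\,\varepsilon^2\le\mathcal R(N,\rho,h)\le C\varepsilon^2
\]
for all $N\ge2$, $0<\rho\le1$ and $h\in[0,1]^K$. The upper bound is attained by
an estimator that does not use $h$.
\end{theorem}

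The index $J$ is the number of class sizes used to extrapolate to class zero.
Using more of them can raise the exponent of $S$, but in a sparse experiment the
later ones are noisy. When captures are not sparse, this trade-off disappears.
We write $\asymp$ for equality up to constants of the above kind.

\begin{corollary}\label{dense}
Let $\rho=1$.
\begin{itemize}
\item[(a)] We have $\mathcal R\asymp\min\{1,M^{-1}+S^{-q(K,r)}\}$.
\item[(b)] If $d=1$, $K\ge3$ and the parameter set is restricted by $b\ge0$,
the minimax risk has order $\min(1,M^{-1})$ for every $r$ and $S$.
\end{itemize}
\end{corollary}

For one covariate and $K\ge3$, the term in $S$ is thus exactly the cost of not
knowing the sign of the slope. The class sizes and $G_r$ leave at most one
positive and one negative slope. A second recorded class distinguishes them
unless they are of order $S^{-1/2}$ or smaller. The main step in the proof shows
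that two slopes of order $t$ which fit all $K$ class sizes give abundances whose
relative difference is at most of order $t^{q(K,r)}$, and that this order is
attained.

\subsection{Full likelihood estimation}

Up to a constant, the empirical log-likelihood of \citet{source} is
\[
\ell=\log\binom\nu n+(\nu-n)\log\gamma_0+\sum_{k=1}^K(n_k-m_k)\log\gamma_k
+\sum_{i=1}^m\log\{p_i\,\pr(D=D_i\mid Y_i)\},
\]
where the $\gamma_k$ are computed from the distribution with mass $p_i$ at
$Y_i$. We maximize it over the probability vectors $(p_i)$, the integers
$\nu\ge n$, and the coefficients with $a\le B+1$ and $|b|\le B$. Let $\hat\nu$
be the abundance at any point where $\ell$ is within one of its supremum.

\begin{theorem}\label{mele}
Consider any sequence of $(N,\rho,h)$ and true parameters
$\theta\in\Theta(N,\rho)$ along which $\varepsilon\to0$. If $K\ge3$, suppose also
that $N\rho^3=O(M^2)$. Then $\hat\nu/\nu-1=O_p(\varepsilon)$.
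\end{theorem}

The estimator uses none of $N$, $\rho$, $h$, $r$ or $J$. For $\rho=1$, the growth
condition asks for at least of order $\nu^{1/2}$ complete cases. If, further,
$h_r$ stays away from zero, the root-$\nu$ rate of \citet{source} persists
whenever $S^{-q(K,r)}=O(1/\nu)$. By Theorem \ref{minimax}, no estimator has
worst-case risk of order $1/\nu$ beyond that range.

\section{Examples}

\subsection{Two indistinguishable populations}

Let $K=3$, and suppose that a binary covariate is recorded only in class 2.
Table \ref{pair} shows two populations with slopes $\log5$ and $-\log5$. Both
have expected class sizes $(480,120,16)$, and in both a quarter of class 2 has
$Y=1$. Their abundances are 1376 and 1736. Multiplying both by the same factor
leaves the law of a record unchanged, so a larger study does not resolve the
ambiguity. Recording the covariate on some individuals caught once does.

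\begin{table}[ht]
\centering
\caption{Expected numbers of individuals in two populations.}\label{pair}
\begin{tabular}{cccrrrrr}
\toprule
Population&$Y$&Capture probability&Total&$D=0$&$D=1$&$D=2$&$D=3$\\
\midrule
A&0&$1/6$&1296&750&450&90&6\\
 &1&$1/2$&80&10&30&30&10\\
B&0&$1/3$&405&120&180&90&15\\
 &1&$1/11$&1331&1000&300&30&1\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Rates under particular recording schemes}

{\it Five occasions}\quad
Let $K=5$, $d=1$, $\rho=1$ and $M\to\infty$. The exponents for $r=1,\dots,5$
are $7,\infty,5,7,7$. If class 1 is best recorded, the risk has order $1/M$
exactly when $S$ is at least of order $M^{1/7}$. If class 2 is best recorded,
no second class is needed. With two covariates, $S$ must have order $M$ in
either case.

{\it Covariates missing completely at random}\quad
Let all $h_k$ equal $h_1$. Then $r=1$ and $S=\rho M$, so sparsity alone makes the
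recording uneven. For $d\ge2$ the risk has order $\min\{1,(\rho M)^{-1}\}$.
For $d=1$ and $h_1\le\rho^{K-1}$ we have $N_K\ge M$, and the order is
$\min\{1,M^{-1}+(\rho M)^{-(2K-3)}\}$.

{\it Covariates recorded at recapture}\quad
Let $K\ge3$ and $h=(0,1,\dots,1)$. The risk has order
$\min\{1,(N\rho^3)^{-1}\}$, against $\min\{1,(N\rho^2)^{-1}\}$ with complete
data. Uniformly consistent estimation then requires a growing expected number
of individuals caught three times.

\section{Discussion}

We have found the order of the minimax risk for abundance in the bounded
logistic model, for every pattern of missingness that depends only on the number
of captures. The total number of complete cases is a poor summary of such a
study. What matters is how they are divided between the two best recorded
classes, which class comes first, and whether there is more than one covariate.

The constants depend on $K$, and we have not determined their best values. The
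rates are worst-case rates, and a particular covariate distribution can be
easier. We do not claim that the growth condition in Theorem \ref{mele} is
necessary. Unbounded covariates, additional fully observed covariates, and the
coverage of likelihood ratio intervals when the sign of the slope is uncertain
remain to be studied.

\appendix
\section{Proofs}

The constants $c$ and $C$ may change from line to line and depend only on
$(K,d,B,\sigma)$. On $\Theta(N,\rho)$ we have $\mu_k\asymp N_k$, $\gamma_0\ge c$
and ${\rm d}G_k/{\rm d}F\asymp1$. The derivatives of $\Lambda$ are cumulants of
tilts of $G_r$. Hence on $|x|\le KB$ those of order at most $2K$ are bounded,
$|\nabla\Lambda|\le1$, and $cI\preceq\nabla^2\Lambda\preceq CI$.

We use three standard facts. First, a nonzero polynomial with at most $L$
monomials has at most $L-1$ positive roots (Descartes' rule). The coefficients
of a combination of $L$ given monomials are therefore bounded by a constant
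times its largest absolute value at $1,\dots,L$. Second,
$\int\min({\rm d}P,{\rm d}Q)\ge\frac12e^{-\KL(P,Q)}$, where $\KL$ is the
Kullback-Leibler divergence \citep[Lemma 2.6]{tsybakov}. Third, by Stirling's
formula the Poisson probabilities $\Po(x;\mu)=e^{-\mu}\mu^x/x!$ satisfy
$\Po(\nu;\nu)\asymp\nu^{-1/2}$ and
\begin{equation}\label{stirling}
\Po(x;\mu)\le C\mu^{-1/2},\qquad
\Po(x;\mu)\ge c_A\mu^{-1/2}\ \text{ if }|x-\mu|\le A\mu^{1/2},
\end{equation}
the latter for each fixed $A$ and all sufficiently large $\mu$.

\subsection{A stability inequality}

Tildes mark the quantities attached to a second parameter.

\begin{lemma}\label{stable}
Let $\theta\in\Theta(N,\rho)$, and let $\tilde\theta$ be any parameter with
$|\tilde b|\le B$ and $\tilde F$ supported on the unit ball. For
$\max(r,2)\le J\le K$,
\[
\left|\log\frac{\tilde\mu_0}{\mu_0}\right|\le
C\left\{\max_{1\le k\le J}\left|\log\frac{\tilde\mu_k}{\mu_k}\right|
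+\sup_{|x|\le KB}|\tilde\Lambda(x)-\Lambda(x)|+|\tilde b-b|^{q(J,r)}\right\}.
\]
The last term can be omitted if $d=1$, $J\ge3$ and $b\tilde b\ge0$.
\end{lemma}

\begin{proof}
Put $\alpha=a-\tilde a$, $t=|b-\tilde b|$, $q=q(J,r)$ and
\[
\Delta(j)=\alpha j+\Lambda(jb)-\Lambda(j\tilde b),\qquad
E=\max_{1\le k\le J}|\Delta(k-r)|,
\]
where $|j|\le K$ throughout. By \eqref{tilt},
\[
\log(\mu_k/\tilde\mu_k)=\log(\mu_r/\tilde\mu_r)+\Delta(k-r)
+(\Lambda-\tilde\Lambda)((k-r)\tilde b).
\]
It thus suffices to prove $|\Delta(-r)|\le C(E+t^q)$.

We have $|\Delta(j)-\alpha j|\le Kt$, and at least one of $|\Delta(\pm1)|$ is at
most $E$. Therefore
\begin{equation}\label{crude}
|\Delta(-r)|\le C(E+t).
\end{equation}
This settles the cases $d\ge2$ and $J=2$.

Now let $d=1$ and $J\ge3$. Subtracting a linear function from $\Lambda$ only
changes $\alpha$, so we may assume $\Lambda'(0)=0$. Then $|\Lambda'(x)|\le C|x|$,
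and
\begin{equation}\label{square}
|\Lambda(x)-\Lambda(\tilde x)|\le C|x^2-\tilde x^2|\quad\text{if }x\tilde x\ge0.
\end{equation}
Consequently, if $b\tilde b\ge0$ and $|b^2-\tilde b^2|\le CE$, then
$\Delta(j)=\alpha j+O(E)$. This forces $\alpha=O(E)$ and $\Delta(-r)=O(E)$.

{\it Case $1<r<J$.}
The function $H(x)=\Lambda(x)+\Lambda(-x)$ is even, with $H'(x)\asymp x$ for
$x>0$, and
\[
\Delta(j)+\Delta(-j)=H(jb)-H(j\tilde b).
\]
Taking $j=1$ gives $|b^2-\tilde b^2|\le CE$, which settles the case
$b\tilde b\ge0$. If $2r\le J$, then $|\Delta(r)|\le E$, and taking $j=r$ gives
$|\Delta(-r)|\le CE$ for all signs.

There remains $2r>J$ with $b\tilde b<0$, so that $|b|\le t$. By \eqref{square},
replacing $\tilde b$ by $-b$ changes $\Delta$ by $O(E)$. Taylor's theorem gives
\[
\Delta(j)=P(j)+O(E+t^{2r-1}),\qquad P\in{\rm span}\{j,j^3,\dots,j^{2r-3}\}.
\]
The odd polynomial $P$ has $r-1$ monomials, and its values at
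$-1,\dots,-(r-1)$ are $O(E+t^{2r-1})$. So are its coefficients, and hence so is
$\Delta(-r)$.

{\it Case $r\in\{1,J\}$.}
Put $L=J-1\ge2$, so that $q=2L-1$. If $r=J$, reverse the signs of $\alpha$, $b$
and $\tilde b$. Then $|\Delta(j)|\le E$ for $1\le j\le L$, and we must bound
$\Delta(-1)$ or $\Delta(J)$.

The function $H(x)=\Lambda(2x)-2\Lambda(x)$ satisfies $H'(x)/x\ge c$ for
$0<|x|\le B$, and $\Delta(2)-2\Delta(1)=H(b)-H(\tilde b)$. If $b\tilde b\ge0$,
this gives $|b^2-\tilde b^2|\le CE$, and we are done.

If $b\tilde b<0$, then $t=|b|+|\tilde b|$. Let
$v=\Lambda''(0)(b^2-\tilde b^2)/2$. The even part of $\Lambda$ differs from
$\Lambda''(0)x^2/2$ by an even function with derivative $O(|x|^3)$. It therefore
contributes $vj^2+O(|b^4-\tilde b^4|)=vj^2+O(t^2|v|)$ to $\Delta(j)$. Expanding
the odd part gives
\[
\Delta(j)=vj^2+P(j)+O(t^2|v|+t^q),\qquad
P\in{\rm span}\{j,j^3,\dots,j^{2L-3}\}.
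\]
The polynomial $vj^2+P(j)$ has $L$ monomials. Its coefficients, including $v$,
are thus $O(E+t^2|v|+t^q)$. For $t$ below a small constant we can absorb
$t^2|v|$, and the claim follows. For larger $t$ it follows from \eqref{crude}.
\end{proof}

\subsection{Pairs attaining the exponent, and proof of Theorem \ref{ident}}

Let $U$ be the uniform law on the unit ball, whose covariance is $I/(d+2)$.
Fix $0<\eta\le\min(B,1/2)$ so small that \eqref{back} has covariance at least
$\sigma^2I$ whenever $|b|\le\eta$ and $|{\rm d}G_r/{\rm d}U-1|\le\eta$. This is
possible because ${\rm d}F/{\rm d}U\to1$ as $\eta\to0$, uniformly in $a$ and $y$.

\begin{lemma}\label{pairs}
Let $\max(r,2)\le J\le K$ and $q=q(J,r)<\infty$. For all sufficiently small
$t>0$ there are a law $G$ with $|{\rm d}G/{\rm d}U-1|\le\eta$ and slopes
$b,\tilde b$ of norm at most $\eta$, with $|b-\tilde b|\le Ct$, such that
\[
\delta(j)=\int(e^{jb^\top y}-e^{j\tilde b^\top y})\dd G(y)
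\]
satisfies $\delta(k-r)=0$ for $1\le k\le J$, $|\delta(-r)|\ge ct^q$, and
$|\delta(j)|\le Ct^q$ for all integers $|j|\le K$.
\end{lemma}

\begin{proof}
{\it Case $d\ge2$.}
Take $b=\eta(1,0,\dots,0)^\top$ and
$\tilde b=\eta(\cos t,\sin t,0,\dots,0)^\top$. For $0<|j|\le K$, the functions
$f_j=(e^{jb^\top y}-e^{j\tilde b^\top y})/t$ have mean zero under $U$, by rotation
invariance. As $t\to0$ they converge uniformly to the linearly independent
functions $-j\eta y_2e^{j\eta y_1}$. Their Gram matrix therefore has a bounded
inverse, and their span contains a uniformly bounded $\phi$ with
$\int\phi f_j\dd U=I(j=-r)$. Take ${\rm d}G=(1+\kappa\phi)\dd U$ for a small
constant $\kappa>0$. Then $\delta(j)=\kappa tI(j=-r)$.

For $d=1$ and $r\in\{1,J\}$, it is enough to make $\delta$ vanish at
$0,\dots,J-1$ and have exact order $t^q$ at both $-1$ and $J$, with the stated
upper bound elsewhere. This handles $r=1$, and reversing the signs of both
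slopes handles $r=J$.

{\it Case $d=1$, $J=2$.}
Fix a small $b_0>0$, and take ${\rm d}G\propto e^{-b_0y}\dd U$, $b=b_0+t$ and
$\tilde b=b_0-t$. Then $\delta(j)$ is a fixed multiple of
$\int\sinh\{(j-1)b_0y\}\sinh(jty)\dd U$. It vanishes for $j=0,1$ and has exact
order $t$ for every other $j$.

{\it Case $d=1$, $J\ge3$.}
Write $q=2L-1$, so $L\ge2$. Put $\chi=1$ if $r\in\{1,J\}$, in which case
$L=J-1$. Otherwise put $\chi=0$, in which case $L=r$. For $0<\kappa\le1$ take
\[
b=t,\qquad \tilde b=-t(1+s),\qquad s=\chi\kappa t^{q-2}.
\]
For $x\in\mathbb R^L$, let $\phi$ be the odd polynomial of degree at most $q$
with
\[
\int y^{2l-1}\phi(y)\dd U=\tfrac12(2l-1)!\,x_l\,t^{2L-2l},\qquad l=1,\dots,L.
\]
It is linear in $x$, and $|\phi|\le C|x|$ on $[-1,1]$. With
${\rm d}G=(1+\kappa\phi)\dd U$,
\begin{align*}
\delta(j)={}&\int[\cosh(jty)-\cosh\{jt(1+s)y\}]\dd U\\
&+\kappa\int[\sinh(jty)+\sinh\{jt(1+s)y\}]\phi(y)\dd U.
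\end{align*}
Since $\int y^2\dd U=1/3$ and $s\le t$, Taylor expansion yields
\begin{equation}\label{system}
\frac{\delta(j)}{\kappa t^q}=\sum_{l=1}^Lx_lj^{2l-1}-\frac{\chi j^2}3
+O\{t(1+|x|)\},
\end{equation}
uniformly in $\kappa$. The left side is affine in $x$, and the matrix
$(j^{2l-1})_{1\le j,l\le L}$ is invertible. For small $t$ we can therefore choose
$x$ so that the left side equals exactly $(1-\chi)I(j=L)$ for $j=1,\dots,L$.
This $x$ is bounded uniformly in $t$ and $\kappa$, and converges as $t\to0$.
Fix $\kappa$ so that $|\kappa\phi|\le\eta$. Then $G$ is a probability law, and
$|\delta(j)|\le Ct^q$.

If $\chi=0$, then $\delta$ is odd. It vanishes for $|j|\le r-1$, a range that
contains $1-r,\dots,J-r$ because $J<2r$, and $\delta(-r)=-\kappa t^q$.

If $\chi=1$, then \eqref{system} converges to a nonzero polynomial $Q(j)$ with
at most $L+1$ monomials and roots $1,\dots,L$. Descartes' rule gives
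$Q(J)=Q(L+1)\ne0$. Also $Q(-1)=-Q(1)-2/3=-2/3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ident}]
Sufficiency was shown in \eqref{cosh}. In every other case $q(K,r)<\infty$.
Apply Lemma \ref{pairs} with $J=K$, and use \eqref{back} with $G_r=G$ and a
common intercept. By \eqref{tilt}, the two populations have the same $G_r$ and
the same $w_k/w_r$ for $k\ge1$, and hence the same law of a record. Their values
of $w_0/w_r$ differ.
\end{proof}

\subsection{The lower bound in Theorem \ref{minimax}}

\begin{lemma}\label{two}
Let $(a,b,F)$ and $(\tilde a,\tilde b,\tilde F)$ satisfy the restrictions of
$\Theta(N,\rho)$. Put
\[
\xi_k=\log\frac{\tilde\gamma_k/\tilde\gamma_r}{\gamma_k/\gamma_r},\qquad
\omega=\sum_{k=0}^K\gamma_k(e^{\xi_k}-1).
\]
If $\max_k|\xi_k|\le1/20$ and
\begin{equation}\label{budget}
\sum_{k=1}^K\{N_k\xi_k^2+M_k\KL(G_k,\tilde G_k)\}\le C,
\end{equation}
then $\mathcal R\ge c\,\omega^2$.
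\end{lemma}

\begin{proof}
Take $\nu=\lceil2N\rceil$, and obtain $\tilde\nu$ by rounding $\nu(1+\omega)$
away from $\nu$ to an integer. As $|\omega|<0.1$, both lie in $[N,4N]$, and
$|\tilde\nu-\nu|\ge2N|\omega|$. Let $P$ and $\tilde P$ be the two laws of the
data. The sum of the two risks of any estimator is at least
\[
\frac{(\tilde\nu-\nu)^2}{2(4N)^2}\int\min({\rm d}P,{\rm d}\tilde P).
\]
It remains to bound the integral below.

Let $\lambda$ and $\tilde\lambda$ be the two means of $n$; both have order $N_1$.
Since $\tilde\gamma_k=\gamma_ke^{\xi_k}/(1+\omega)$, condition \eqref{budget}
gives
\[
|\tilde\lambda-\lambda|\le C\sum_{k\ge1}N_k|\xi_k|+C\rho\le CN_1^{1/2}.
\]
If $N_1$ is below any fixed constant, then $n=0$ has probability at least $c$
under both laws, and we are done. Otherwise write the binomial probability of
$n$ as $\Po(n;\lambda)\Po(\nu-n;\nu-\lambda)/\Po(\nu;\nu)$. By \eqref{stirling},
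each $n$ with $|n-\lambda|\le\lambda^{1/2}$ has probability at least
$c\lambda^{-1/2}$ under both laws.

The divergence between the two laws of a single record is
\[
\log\sum_{k\ge1}\frac{\mu_k}\lambda e^{\xi_k}
-\sum_{k\ge1}\frac{\mu_k}\lambda\xi_k
+\sum_{k\ge1}\frac{\mu_kh_k}\lambda\KL(G_k,\tilde G_k).
\]
By $\log x\le x-1$ and \eqref{budget}, this is at most $C/\lambda$. For each of
the above values of $n$, the conditional laws of the data thus have divergence
at most $C$ and overlap at least $c$. Summing over these values proves the claim.
\end{proof}

We apply the lemma to pairs specified through $(a,b,G_r)$ and \eqref{back}.
Both intercepts are $\log\rho$ unless stated otherwise, and $u_0$ is a
sufficiently small constant. Recall that a log density ratio bounded by
$x\le C$ gives a divergence of order at most $x^2$.

{\it The term in $M$.}
Give both populations the slope $\eta(1,0,\dots,0)^\top$. By linear independence,
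there is a bounded $\phi$ with
$\int\phi(y)e^{(k-r)\eta y_1}\dd U=I(k=0)$ for $0\le k\le K$. The case $k=r$
shows that $\phi$ has mean zero. Take $G_r=U$ and
${\rm d}\tilde G_r=(1+u\phi)\dd U$, with $u=u_0\min(1,M^{-1/2})$. Then
$\xi_k=0$ for $k\ge1$, $\KL(G_k,\tilde G_k)\le Cu^2$ and $\omega\asymp u$. Hence
\begin{equation}\label{first}
\mathcal R\ge c\min(1,M^{-1}).
\end{equation}

{\it The other term.}
Let $z=\min[1,\min_J\{N_J^{-1}+S^{-q(J,r)}\}]$. We must show that
$\mathcal R\ge cz$. For a pair from Lemma \ref{pairs}, with
$G_r=\tilde G_r=G$, we have $|\xi_k|\asymp|\delta(k-r)|$. The left side of
\eqref{budget} is therefore at most
\begin{equation}\label{cost}
C\Big(St^2+t^{2q}\sum_{J<k\le K}N_k\Big).
\end{equation}
Moreover $|\omega|\ge ct^q$ if $J=K$, and $|\omega|\ge(c-C\rho)t^q$ in general.
Let $\rho_0$ be a small constant.

Suppose that $\rho\ge\rho_0$. Then $N_K\ge cM$, so by \eqref{first} it suffices
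to show $\mathcal R\ge c\min(1,S^{-q})$ when $q=q(K,r)$ is finite. This follows
by taking $J=K$ and $t=u_0\min(1,S^{-1/2})$.

Suppose next that $\rho<\rho_0$ and $1/N_{\max(r,2)}>z/2$. If $r\ge2$, then
$M\le N_r$ and \eqref{first} suffices. If $r=1$, take zero slopes,
$G_1=\tilde G_1=U$ and $\tilde a=a+u$, where $u=u_0z^{1/2}$. Then
$\xi_k=(k-1)u$, and \eqref{budget} holds because $N_2z<2$. Also
$|\omega|\ge(c-C\rho)u$, so $\mathcal R\ge cz$.

In the remaining case, $\rho<\rho_0$ and there is a largest
$J\in\{\max(r,2),\dots,K\}$ with $1/N_J\le z/2$. The definition of $z$ gives
$S^{-q}\ge z/2$ for $q=q(J,r)$, so $q$ is finite. Take $t=u_0z^{1/(2q)}$. Then
$St^2\le C$, and $N_k<2/z$ for $k>J$, so \eqref{cost} is bounded. Lemma \ref{two}
gives $\mathcal R\ge ct^{2q}\ge cz$. \qed

\subsection{The upper bound in Theorem \ref{minimax}, and Corollary \ref{dense}}

For a signed measure $H$ on the ball, let
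$\|H\|=\sup_{|x|\le KB}|\int(1,y^\top)^\top e^{x^\top y}\dd H|$. Let
$\mathbb G_k$ be the empirical law of the recorded covariates in class $k$, and
define
\[
T(\theta)=\max_{1\le k\le K}\left\{\frac{|n_k-\mu_k|}{(1+N_k)^{1/2}}
+m_k^{1/2}\|\mathbb G_k-G_k\|\right\},
\]
where the second term is zero if $m_k=0$. Choose $\tilde\theta\in\Theta(N,\rho)$
with $T(\tilde\theta)\le\inf T+1$, and estimate $\nu$ by $\tilde\nu$. The choice
can be made measurably from a countable dense subset, and it does not use $h$.

At the true parameter, every moment of $T=T(\theta)$ is uniformly bounded.
For the first term this follows from Bernstein's inequality. For the second,
condition on $m_k$ and expand the exponential. The tensors
$(1,y^\top)^\top\otimes y^{\otimes l}$ have norm at most $\sqrt2$, so
\begin{equation}\label{series}
\E\|\mathbb G_k-G_k\|\le\sum_{l\ge0}\frac{(KB)^l}{l!}(2/m_k)^{1/2}.
\end{equation}
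The bounded differences inequality then bounds the higher moments.

Fix $J$ and put $q=q(J,r)$. The loss is at most 9, so we may assume that
$M\ge1$, that $N_J\ge1$ and, if $q<\infty$, that $S\ge1$. By the triangle
inequality,
\[
|\tilde\mu_k-\mu_k|\le(2T+1)(1+N_k)^{1/2},\qquad
m_k^{1/2}\|\tilde G_k-G_k\|\le2T+1.
\]
Both $\mu_k$ and $\tilde\mu_k$ have order $N_k$, so
$|\log(\tilde\mu_k/\mu_k)|\le C(T+1)N_J^{-1/2}$ for $1\le k\le J$. Outside an
event of probability at most $e^{-cM}\le C/M$, we have $m_r\ge cM$. Then
$\tilde\Lambda-\Lambda$ and its gradient are bounded by $C(T+1)M^{-1/2}$ on
$|x|\le KB$.

If $q<\infty$, choose $s\ne r$ with $M_s=S$. Outside a further event of
probability at most $e^{-cS}\le CS^{-q}$, we have $m_s\ge cS$. The means of $G_s$
and $\tilde G_s$ are $\nabla\Lambda((s-r)b)$ and
$\nabla\tilde\Lambda((s-r)\tilde b)$. Strong convexity of $\Lambda$ therefore
gives $|\tilde b-b|\le C(T+1)S^{-1/2}$.

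Lemma \ref{stable} now bounds $|\tilde\mu_0-\mu_0|/\nu$. The other classes
contribute at most $C(T+1)N^{-1/2}\le C(T+1)M^{-1/2}$ to $|\tilde\nu/\nu-1|$.
Squaring and taking expectations gives the bound
$C(M^{-1}+N_J^{-1}+S^{-q})$. The estimator does not depend on $J$, so we may
minimize over $J$. \qed

\begin{proof}[Proof of Corollary \ref{dense}]
For $\rho=1$ we have $N_J=N\ge M$, and $q(J,r)$ is nondecreasing in $J$. This
gives (a). For (b), minimize $T$ over the restricted set, and use the last
statement of Lemma \ref{stable} with $J=K$. The lower bound \eqref{first} still
holds, because its two populations have a positive slope.
\end{proof}

\subsection{Proof of Theorem \ref{mele}}

By passing to subsequences, we may assume that $r$ and a minimizing $J$ in
\eqref{rate} are fixed. Then $M\to\infty$ and $N_J\to\infty$, and $S\to\infty$
unless $q(J,r)=\infty$. With probability tending to one, $m_r\asymp m\asymp M$.
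Calculations involving the covariates are conditional on all $(D_i,R_i)$, so
that $Y_1,\dots,Y_m$ are independent with laws $G_{D_i}$. Tildes now mark a
candidate in the maximization.

{\it Step 1: decomposition of the likelihood.}
Let $\alpha_k=-\Lambda((k-r)b)$ and $\zeta=(b,\alpha_1,\dots,\alpha_K)$, and define
\[
\pi_k(y;\zeta)=\frac{m_ke^{\alpha_k+(k-r)b^\top y}}
{\sum_{l=1}^Km_le^{\alpha_l+(l-r)b^\top y}}.
\]
By \eqref{tilt},
\begin{equation}\label{pool}
\pi_k(y;\zeta)\sum_lm_l\dd G_l(y)=m_k\dd G_k(y).
\end{equation}
Let $g_{ki}$ be the mass that $\tilde G_k$ assigns to the $i$th complete case,
and let $u_i=\sum_km_kg_{ki}$. Then $\sum_iu_i=m$ and
$m_kg_{ki}=u_i\pi_k(Y_i;\tilde\zeta)$.

Up to a constant, $\ell$ is the multinomial log-likelihood of the class sizes
plus $\sum_i\log g_{D_i,i}$. Write the multinomial probability as a ratio of
Poisson probabilities. For some $\ell^0$ that does not depend on the candidate,
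we obtain
\begin{equation}\label{split}
\ell-\ell^0=-\sum_{k=1}^K\psi(n_k,\tilde\mu_k)
+\log\frac{\Po(\tilde\nu-n;\tilde\mu_0)}{\Po(\tilde\nu;\tilde\nu)}
+\sum_{i=1}^m\log u_i
+\sum_{i=1}^m\log\frac{\pi_{D_i}(Y_i;\tilde\zeta)}{\pi_{D_i}(Y_i;\zeta)},
\end{equation}
where $\psi(x,\mu)=x\log(x/\mu)-x+\mu$ satisfies
\begin{equation}\label{dev}
(\sqrt x-\sqrt\mu)^2\le\psi(x,\mu)\le(x-\mu)^2/\mu.
\end{equation}
The first and third terms of \eqref{split} are nonpositive. The second is at
most $C$ by \eqref{stirling}, because the bounds on the coefficients give
$\tilde\gamma_0\ge c$.

For the fourth term, put
\[
\|\tilde\zeta-\zeta\|_*^2=\sum_{k\ne r}m_k\{(\tilde\alpha_k-\alpha_k)^2
+|\tilde b-b|^2\},
\]
and let $f_k(y)=\tilde\alpha_k-\alpha_k+(k-r)(\tilde b-b)^\top y$, so that
$f_r=0$. All values of $\tilde\zeta$ lie in a fixed bounded convex set, on which
$\pi_k\asymp m_k/m$. Along the segment from $\zeta$ to $\tilde\zeta$, minus the
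second derivative of the fourth term is the sum over $i$ of the variance of
$f_k(Y_i)$ when $k$ has probabilities $\pi_k$. This variance lies between
$\pi_r\sum_k\pi_kf_k^2$ and $\sum_k\pi_kf_k^2$. With probability tending to one,
the empirical second moment matrix of $(1,Y_i^\top)^\top$ has eigenvalues at
least $c$. Minus the second derivative then has order
$\|\tilde\zeta-\zeta\|_*^2$.

The vector $\sum_i\{I(D_i=k)-\pi_k(Y_i;\zeta)\}(1,Y_i^\top)^\top$ has mean zero
by \eqref{pool}. Its expected squared norm is at most
$C\{m_k+m(m_k/m)^2\}\le Cm_k$. This bounds the first derivative at $\zeta$, and
shows that the fourth term is at most
\begin{equation}\label{quad}
O_p(1)-c\|\tilde\zeta-\zeta\|_*^2,
\end{equation}
uniformly over the candidates.

{\it Step 2: a candidate with $\ell\ge\ell^0-O_p(1)$.}
Let $V_i$ have the components $\pi_r(Y_i;\zeta)e^{(k-r)b^\top Y_i}$, for
$0\le k\le K$. By \eqref{pool}, the vector $v=m^{-1}\sum_i\E V_i$ has components
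$(m_r/m)e^{\Lambda((k-r)b)}$. Put $X_i=V_i-v$, with average $\bar X$, and let
$\hat\Sigma=m^{-1}\sum_iX_iX_i^\top$ and $\Sigma=\E\hat\Sigma$. For a large fixed
$\tau$, put $A=\Sigma+\tau I/m$. Since $|A^{-1/2}X_i|^2\le Cm/\tau$,
\[
\E(m\bar X^\top A^{-1}\bar X)\le K+1,\qquad
\E\|A^{-1/2}(\hat\Sigma-\Sigma)A^{-1/2}\|_{\rm F}^2
\le\frac1{m^2}\sum_i\E|A^{-1/2}X_i|^4\le\frac C\tau,
\]
where $\|\cdot\|_{\rm F}$ is the Frobenius norm. Define
$\lambda=(\hat\Sigma+\tau I/m)^{-1}\bar X$ and
\[
W=\sum_i\lambda^\top X_i=\sum_i(\lambda^\top X_i)^2+\tau|\lambda|^2.
\]
By Markov's inequality, with probability at least $1-C\tau^{-1/2}$ we have
$\hat\Sigma+\tau I/m\succeq A/2$ and $W\le\tau^{1/2}$. On this event
$|\lambda|\le\tau^{-1/4}$, so $|\lambda^\top X_i|\le1/2$ for large $\tau$. For
large $m$, the weights
\[
u_i^*=\frac m{m-W}(1-\lambda^\top X_i)
\]
are positive and sum to $m$. As $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$, they satisfy
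\[
\sum_i\log u_i^*\ge-2W,\qquad
\frac1m\sum_iu_i^*V_i-v=\frac{\tau\lambda}{m-W}=O(\tau/m).
\]

Take $\tilde b=b$, and give $\tilde G_r$ masses proportional to
$u_i^*\pi_r(Y_i;\zeta)$. The last display gives
$(\tilde\Lambda-\Lambda)((k-r)b)=O(\tau/m)$ for every $k$, and
\[
m_kg_{ki}=u_i^*\pi_k(Y_i;\zeta)\{1+O(\tau/m)\}.
\]
Hence the last two terms of \eqref{split} sum to at least $-C\tau$.

Choose $\tilde a$ and a real $\tilde\nu$ so that $\tilde\mu_1=\mu_1$ and
$\tilde\mu_2=\mu_2$, and obtain the $p_i$ from \eqref{back}. By \eqref{tilt},
$\log(\tilde\mu_k/\mu_k)$ is affine in $k$ up to $O(\tau/m)$. It vanishes at
$k=1,2$, so it is $O(\tau/m)$ for all $k$, and $\tilde a-a=O(\tau/m)$. Round
$\tilde\nu$ to an integer, which changes these logarithms by $O(1/N)$. The
candidate is feasible with probability tending to one. The growth condition gives
\[
\sum_{k\ge1}(\tilde\mu_k-\mu_k)^2/\mu_k
\le C\{1+\tau^2I(K\ge3)N\rho^3/M^2\}=O(1).
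\]
The first term of \eqref{split} is thus $O_p(1)$ by \eqref{dev}. So is the
second, by \eqref{stirling}, because
$\tilde\nu-n-\tilde\mu_0=\sum_{k\ge1}\tilde\mu_k-n=O_p(N^{1/2})$. As $\tau$ is
arbitrary, $\sup\ell\ge\ell^0-O_p(1)$.

{\it Step 3: the rate.}
Now let tildes mark the estimator. Each term of \eqref{split} is bounded above
in probability, and their sum is bounded below in probability. Each term is
therefore $O_p(1)$. From \eqref{dev}, \eqref{quad} and Pinsker's inequality,
\[
\sqrt{\tilde\mu_k}-\sqrt{\mu_k}=O_p(1)\ \ (k\ge1),\qquad
\|\tilde\zeta-\zeta\|_*=O_p(1),\qquad
\frac1m\sum_i|u_i-1|=O_p(m^{-1/2}).
\]
The first relation gives $\log(\tilde\mu_k/\mu_k)=O_p(N_J^{-1/2})$ for
$1\le k\le J$, and $\sum_{k\ge1}|\tilde\mu_k-\mu_k|=O_p(N^{1/2})$. The second
gives $|\tilde b-b|=O_p(S^{-1/2})$ when $S\to\infty$. It also gives
\[
\sup_{|y|\le1}|\pi_r(y;\tilde\zeta)-\pi_r(y;\zeta)|
\le C\sum_{k\ne r}\frac{m_k}m(|\tilde\alpha_k-\alpha_k|+|\tilde b-b|)
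=O_p(m^{-1/2}).
\]
Consequently, uniformly in $|x|\le KB$,
\begin{align*}
e^{\tilde\Lambda(x)}
&=\frac1{m_r}\sum_iu_i\pi_r(Y_i;\tilde\zeta)e^{x^\top Y_i}\\
&=\frac1{m_r}\sum_i\pi_r(Y_i;\zeta)e^{x^\top Y_i}+O_p(M^{-1/2})
=e^{\Lambda(x)}+O_p(M^{-1/2}).
\end{align*}
The last step uses \eqref{pool} and the expansion in \eqref{series}. Lemma
\ref{stable} now gives $\log(\tilde\mu_0/\mu_0)=O_p(\varepsilon)$. Since
$N^{-1/2}\le M^{-1/2}\le\varepsilon$ eventually, summing over the classes gives
$\hat\nu/\nu-1=O_p(\varepsilon)$. \qed

\end{document}
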